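\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K_d}
\newcommand{\W}{\mathcal W}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Exact deviation probabilities for random polytopes and the John ellipsoid}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take $n$ independent uniform points in a convex body $K$ of $\R^d$, $d\geq2$. We show that their convex hull misses more than a fraction $\eps$ of the volume of $K$ with probability $z_n(1-\eps)^{n-d}\big(\psi_K(1-\eps)+O(n^{-\kappa})\big)$, uniformly in $K$ and $\eps$. Here $z_n$ and $\kappa>0$ depend on neither $K$ nor $\eps$, and $\psi_K(v)$ measures the set of ellipsoids of volume $v|K|$ contained in $K$. Hence $K$ attains the worst case deviation probability, up to a constant factor, exactly when its John ellipsoid has volume greater than $(1-\eps)|K|$. In that case, the hull conditioned on the deviation converges to a random ellipsoid, even if $K$ is a simplex.
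\end{abstract}

\section{Introduction}

The study of the volume $V_n$ missed by the convex hull of $n$ independent uniform points in a convex body $K\subseteq\R^d$ goes back to R\'enyi and Sulanke \cite{RS}. The typical size of $V_n$ is very sensitive to the boundary of $K$. Its mean is of order $n^{-2/(d+1)}$ for a ball and $(\ln n)^{d-1}/n$ for a polytope, see B\'ar\'any and Larman \cite{BL}, and Sch\"utt \cite{Schutt} expressed the coefficient of $n^{-2/(d+1)}$ through the affine surface area of $K$. Vu \cite{Vu} proved concentration inequalities around the mean, and Grote and Th\"ale \cite{GT} obtained moderate deviations for Poisson samples in a ball. Groemer \cite{Groemer} showed that ellipsoids maximize the mean of $V_n/|K|$. They also maximize each of its tail probabilities, see Paouris and Pivovarov \cite{PP}. By a union bound over a net of convex bodies, Brunel \cite{Brunel13,Brunel17} controlled the whole upper tail for all bodies at once:
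\begin{equation}\label{Brunel}
\sup_K\PP_K\left[\frac{V_n}{|K|}>Cn^{-2/(d+1)}+\frac xn\right]\leq Ce^{-cx},\quad\forall x>0,
\end{equation}
where $c$ and $C$ depend only on the dimension.

We ask what is lost by taking the supremum in \eqref{Brunel}: for which bodies $K$ and which levels $\eps$ is $\PP_K[V_n>\eps|K|]$ comparable to its worst case? The behavior of the mean suggests that only ellipsoids qualify. We prove that every convex body does, as soon as $\eps$ exceeds the fraction of $K$ that lies outside its John ellipsoid, and never before. This follows from a formula for the deviation probability whose error term is uniform over all bodies and all levels. To our knowledge, this probability was not previously known up to a constant factor, relative to its worst case, for any body other than an ellipsoid.

The ellipsoids appear for the following reason. The sample falls in a given convex subset of $K$ of volume $(1-\eps)|K|$ with probability $(1-\eps)^n$, whatever its shape. The shape of an abnormally small hull is therefore decided at second order, unlike in Kendall's problem on large Poisson cells \cite{HRS}. A related selection occurs for planar samples in convex position, where B\'ar\'any \cite{Barany99} showed that the affine perimeter governs the logarithmic asymptotics. Proofs of the analogous formula in higher dimensions have recently been proposed, as reported in \cite{IK}. Together with the affine isoperimetric inequality, these results make ellipsoids the natural guess. We do not use them, and the affine surface area plays no role below. We obtain a non-asymptotic deviation inequality for the shape directly. As in \cite{Groemer,PP,IK}, we fix the projections of the points on a hyperplane and let their heights vary. The new step is a quantitative gain in the Brunn--Minkowski inequality, which forces the upper and lower vertices to have nearly the same projected distribution. A computation with moments of order four then shows that only near-ellipsoids have this property in most directions.

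\section{Notation and formulation of the problem}

Throughout, $d\geq2$ and $n\geq d+1$ are integers, and
$$k=n^{\frac{d-1}{d+1}},\qquad a=2(d+1)^3,\qquad \kappa=\frac{d-1}{2(d+1)^4}.$$
The letters $c$ and $C$ stand for positive constants that depend only on $d$ and may change at each occurrence. The same holds for the constants implied by $O(\cdot)$. We write $|\cdot|$ for Lebesgue measure in the relevant dimension and $\|\cdot\|$ for the Euclidean norm. The unit ball is $B_d$, its volume is $\beta_d$, and $D$ is the centered ball of volume one. For $\x=(x_1,\ldots,x_n)\in(\R^d)^n$, we write $[\x]$ for the convex hull and $\x_{-i}$ for $\x$ with $x_i$ deleted. Standard facts of convex geometry can be found in \cite{Schneider}.

Let $\K$ be the class of convex bodies of $\R^d$. For $K\in\K$, let $j(K)$ be the largest value of $|E|/|K|$ over ellipsoids $E\subseteq K$, which is attained at the John ellipsoid. Let $\Delta(K)$ be the least $\eta\geq0$ such that some affine image of $K$ lies between $B_d$ and $(1+\eta)B_d$. John's theorem gives $\Delta(K)\leq d-1$ and $j(K)\geq d^{-d}$.

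Let $G$ be the group of the maps $g(x)=Sx+b$ with $|\det S|=1$. By John's theorem again, we can fix $0<r<R$, depending only on $d$, such that every convex body with volume in $[1/2,1]$ has an image under $G$ lying between $2rB_d$ and $(R/2)B_d$. If $L\subseteq RB_d$ is compact and convex, the closed $\delta$-neighborhood of its boundary satisfies
\begin{equation}\label{shell}
|(\partial L)^\delta|\leq C\delta,\quad 0<\delta\leq R.
\end{equation}

Write an invertible matrix as $A=s^{1/d}S$ with $s=|\det A|$, and define the measure $dS$ by $dA=s^{d-1}\,ds\,dS$. Then $dg=dS\,db$ is a left and right invariant measure on $G$. For $Q,K\in\K$ of volume one and $s>0$, set
$$\psi(Q,K,s)=s^{d-1}\int_G\one\{g(s^{1/d}Q)\subseteq K\}\,dg,\qquad\psi_K(s)=\psi(D,K,s).$$
Bodies of other volumes are first rescaled to volume one, so these quantities are affine invariants of $Q$ and of $K$. Up to the factor $s^{d-1}$, $\psi_K(s)$ is the invariant measure of the set of ellipsoids that lie in $K$ and fill a fraction $s$ of it.

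Finally, under $\PP_K$, let $\hat K_n$ be the convex hull of $n$ independent uniform points of $K$, and let $V_n=|K\setminus\hat K_n|$. For $0<\eps<1$, we want to evaluate
$$P_n(K,\eps)=\PP_K[V_n>\eps|K|]\qquad\text{and}\qquad\Lambda_n(K,\eps)=\frac{P_n(K,\eps)}{P_n(B_d,\eps)}.$$
By \cite{PP}, $P_n(B_d,\eps)=\sup_{L\in\K}P_n(L,\eps)$. Thus $\Lambda_n(K,\eps)$ compares $K$ with the worst case.

\section{Exact deviation probabilities for random polytopes}

\begin{theorem}\label{Main}
There is a sequence $(z_n)$, depending only on $d$, such that $ce^{ck}\leq z_n\leq Ce^{Ck}$ and
$$\sup_{K\in\K}\ \sup_{0<\eps<1}\left|\frac{\PP_K[V_n>\eps|K|]}{z_n(1-\eps)^{n-d}}-\psi_K(1-\eps)\right|\leq Cn^{-\kappa},\quad\forall n\geq d+1.$$
Moreover, $\psi_K(1-\eps)>0$ if and only if $\eps>1-j(K)$.
\end{theorem}

Since $\psi_K\leq C$ (Lemma \ref{psi} below), Theorem \ref{Main} contains \eqref{Brunel}. It also shows that a factor exponential in $k$, which in \cite{Brunel13} comes from the net, is really present in the tail of every convex body. This includes polytopes, for which $nV_n$ is typically only a power of $\ln n$. The answer to our question is the following phase transition.

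\begin{corollary}\label{Transition}
Fix $K\in\K$ and $0<\eps<1$. Then
$$\lim_{n\to\infty}\Lambda_n(K,\eps)=\frac{\psi_K(1-\eps)}{\psi_{B_d}(1-\eps)},$$
and the limit is positive if and only if $\eps>1-j(K)$. If $\eps<1-j(K)$, then for large $n$, $-\ln\Lambda_n(K,\eps)$ lies between two positive multiples of $n^{(d-1)/(d+1)}$.
\end{corollary}

In particular, the laws of the variables $V_n/|K|$ determine the volume ratio of $K$. Ball \cite{Ball} proved that simplices minimize $j(K)$. This gives the exact level beyond which all convex bodies have comparable tails.

\begin{corollary}\label{Universal}
One has $\displaystyle\liminf_{n\to\infty}\inf_{K\in\K}\Lambda_n(K,\eps)>0$ if and only if
$$\eps>\eps_d=1-\frac{d!\,\beta_d}{d^{d/2}(d+1)^{(d+1)/2}}.$$
\end{corollary}

For instance, $\eps_2=1-\pi/(3\sqrt3)\approx0.395$. The next theorem describes the hull on the deviation event.

\begin{theorem}\label{Shape}
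For all $K\in\K$, $0<\eps<1$ and $\eta>0$,
\begin{equation}\label{ShapeIneq}
\PP_K\big[V_n>\eps|K|,\ \Delta(\hat K_n)>\eta\big]\leq Cz_n(1-\eps)^{n-d}e^{-c\eta^ak}.
\end{equation}
Suppose that $|K|=1$ and $v=1-\eps<j(K)$. Conditionally on $V_n>\eps$, the polytope $\hat K_n$ converges in law, for the Hausdorff distance, to the ellipsoid $g(v^{1/d}D)$, where the law of $g$ is the normalized restriction of $dg$ to $\{g\in G:g(v^{1/d}D)\subseteq K\}$.
\end{theorem}

We have not optimized $a$ and $\kappa$. The number $z_n$ is the explicit integral \eqref{zn} below, and we determine only the order of its logarithm.

The proofs rely on three lemmas and on Theorem \ref{Round} of the next section. The first lemma collects the properties of $\psi$.

\begin{lemma}\label{psi}
Let $Q,K\in\K$, $0<s<s'$ and $\lambda=(1+\Delta(Q))^d$. Then:
\begin{enumerate}[(i)]
\item $\psi_K(s)\leq C$ and $0\leq\psi_K(s)-\psi_K(s')\leq C\ln(s'/s)$.
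\item $\lambda^{1-d}\psi_K(\lambda s)\leq\psi(Q,K,s)\leq\lambda^{d-1}\psi_K(s/\lambda)$. In particular, $\psi(Q,K,s)\leq C$ and $|\psi(Q,K,s)-\psi_K(s)|\leq C\Delta(Q)$.
\item $\psi_K(s)=0$ if $s\geq j(K)$, and $\psi_K(s)\geq c(j(K)-s)^{d^2+d-1}$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $|Q|=|K|=1$ and $K\subseteq RB_d$. Let $A_1,\ldots,A_d$ be the columns of $A$. For measurable $F\geq0$ and every $s>0$,
\begin{equation}\label{slice}
s^{d-1}\int F(s^{1/d}S)\,dS=\int\left(\int_{\{A_d:|\det A|=s\}}F(A)\,dA_d\right)\frac{dA_1\cdots dA_{d-1}}{\|A_1\wedge\cdots\wedge A_{d-1}\|},
\end{equation}
where the inner integral is over two parallel hyperplanes. Indeed, both sides disintegrate $dA$ along $|\det A|$, and they scale in the same way with $s$. The denominator is the product of the distances from each $A_i$, $i<d$, to the span of the preceding columns. This span has codimension at least two, so the inverse of the denominator is locally integrable. Hence
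\begin{equation}\label{bounded}
s^{d-1}\int\one\{s^{1/d}SD\subseteq RB_d\}\,dS\leq C.
\end{equation}

With the notation $K\ominus E=\{b:b+E\subseteq K\}$, we have
$$\psi_K(s)=s^{d-1}\int|K\ominus s^{1/d}SD|\,dS.$$
The integrand is at most one and vanishes unless $s^{1/d}SD\subseteq RB_d$. So $\psi_K\leq C$. For fixed $b,A_1,\ldots,A_{d-1}$, the set $\{A_d:AD+b\subseteq K\}$ is convex and symmetric about the origin. By Brunn's theorem, the volume of its sections in \eqref{slice} is nonincreasing in $s$, and hence so is $\psi_K$.

For the last bound in (i), it suffices to treat $s'\leq2s$. If $L=K\ominus s^{1/d}SD$ is nonempty, then $K\ominus s'^{1/d}SD$ contains $L\ominus\delta B_d$, where $\delta=((s'/s)^{1/d}-1)R$. By \eqref{shell}, the integrand decreases by at most $C\ln(s'/s)$ when $s$ is replaced by $s'$. We conclude by \eqref{bounded}.

The body $Q$ contains an ellipsoid of volume $1/\lambda$ and is contained in one of volume $\lambda$. The right invariance of $dg$ gives the two inequalities of (ii), and the rest of (ii) follows from (i).

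Clearly $\psi_K(s)=0$ for $s>j(K)$, and by continuity for $s=j(K)$. For the lower bound, apply an element of $G$ so that the John ellipsoid of $K$ is $j(K)^{1/d}D$. If $j(K)/2\leq s<j(K)$, every $g$ within distance $c(j(K)-s)$ of the identity maps $s^{1/d}D$ into $K$. Since $G$ has dimension $d^2+d-1$, the bound follows. It extends to smaller $s$ by monotonicity.
\end{proof}

The second lemma separates the volume, the position and the affine shape of a configuration. Factorizations of this kind are classical, see \cite{Ambartzumian}. Set
$$\W=\{\x\in(\R^d)^n:\ rB_d\subseteq[\x]\subseteq RB_d,\ |[\x]|\leq1\}.$$

\begin{lemma}\label{Factor}
There are a number $z_n\in(0,\infty)$ and a random polytope $Q_n$ of volume one with the following property. If $U$ is independent of $Q_n$ and has density $(n-d)s^{n-d-1}$ on $(0,1)$, then for all $v>0$ and all measurable $F\geq0$,
\begin{equation}\label{factor}
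\int_{|[\x]|\leq v}F([\x])\,d\x=z_nv^{n-d}\,\E\left[(vU)^{d-1}\int_GF\big(g((vU)^{1/d}Q_n)\big)\,dg\right].
\end{equation}
Consequently, for all $K\in\K$, $0<v\leq1$ and affine invariant Borel sets $\mathcal A\subseteq\K$,
\begin{align}
\PP_K\big[|\hat K_n|<v|K|,\ \hat K_n\in\mathcal A\big]&=z_nv^{n-d}\,\E\big[\psi(Q_n,K,vU)\one\{Q_n\in\mathcal A\}\big],\label{exact}\\
\big|\{\x\in(RB_d)^n:|[\x]|\leq v\}\big|&\leq Cz_nv^{n-d},\label{upper}\\
\big|\{\x\in\W:[\x]\in\mathcal A\}\big|&\geq cz_n\,\PP[Q_n\in\mathcal A].\label{lower}
\end{align}
\end{lemma}

\begin{proof}
Let $u_1,\ldots,u_{d+1}$ be the origin and the standard basis vectors. Almost every $\x$ can be written uniquely as $x_i=Au_i+b$, $1\leq i\leq n$, with $A$ invertible and $u=(u_{d+2},\ldots,u_n)\in(\R^d)^{n-d-1}$. Then $d\x=|\det A|^{n-d-1}dA\,db\,du$. Let $L_u$ be the convex hull of $u_1,\ldots,u_n$. Substituting $A=(s/|L_u|)^{1/d}S$, we get $|[\x]|=s$ and
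$$d\x=s^{n-d-1}\,s^{d-1}\,ds\;dg\;|L_u|^{1-n}\,du.$$
This is \eqref{factor}, with
\begin{equation}\label{zn}
z_n=\frac1{n-d}\int|L_u|^{1-n}\,du
\end{equation}
and $Q_n=|L_u|^{-1/d}L_u$, where $u$ has density proportional to $|L_u|^{1-n}$. We still have to check that $z_n$ is finite.

By the choice of $r$ and $R$, for every $u$ and every $s\in[1/2,1]$, the set of those $g$ for which $\x\in\W$ contains a right translate of a fixed neighborhood of the identity. Also, $\int_{1/2}^1(n-d)s^{n-2}ds\geq2^{-d}$. Hence $cz_n\leq|\W|<\infty$, and the same argument gives \eqref{lower}.

For \eqref{exact}, assume that $|K|=1$ and take $F(L)=\one\{L\subseteq K,L\in\mathcal A\}$. Finally, \eqref{upper} follows from \eqref{exact} with $K=RB_d$, since $\psi\leq C$.
\end{proof}

\begin{lemma}\label{Size}
One has $ce^{ck}\leq z_n\leq Ce^{Ck}$. Moreover, there is $\alpha>0$, depending only on $d$, such that the set of $\x\in\W$ for which $[\x]$ has at most $\alpha k$ vertices has measure at most $Cz_ne^{-ck}$.
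\end{lemma}

\begin{proof}
By \cite{BL}, $\E_D[V_n]\geq2c_0k/n$ for some $c_0>0$ depending only on $d$. Since $V_n\leq1$, this and \eqref{exact} give
$$c_0k/n\leq\PP_D[V_n>c_0k/n]\leq Cz_n(1-c_0k/n)^{n-d}.$$
Hence $z_n\geq ce^{ck}$.

By a theorem of B\'ar\'any \cite{Barany01}, the $m$-tuples of points of $RB_d$ in convex position have measure at most $(Cm^{-2/(d-1)})^m$. If $\x\in\W$ and $[\x]$ has $m$ vertices, the other $n-m$ points lie in the hull of these vertices, whose volume is at most one. So such configurations have measure at most
$$\binom nm\big(Cm^{-2/(d-1)}\big)^m\leq\left(\frac{(C_1k)^m}{m!}\right)^{\frac{d+1}{d-1}},$$
where $C_1$ depends only on $d$. The last exponent lies in $[1,3]$. Summing over $m$ gives $|\W|\leq e^{3C_1k}$, and \eqref{lower} yields $z_n\leq Ce^{Ck}$. If $\alpha<1$ and $m\leq\alpha k$, then $(C_1k)^m\leq\alpha^{-\alpha k}(\alpha C_1k)^m$. The sum over these $m$ is thus at most $\exp\big(3\alpha k(C_1+\ln(1/\alpha))\big)$. By the lower bound on $z_n$, this is at most $Cz_ne^{-ck}$ if $\alpha$ is small enough.
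\end{proof}

Theorem \ref{Round}, which is derived from these lemmas in the next section, states that $\PP[\Delta(Q_n)>\eta]\leq Ce^{-c\eta^ak}$ for all $\eta>0$. In the following proofs, $v=1-\eps$.

\paragraph{Proof of Theorem \ref{Main}}

Integrating over $\eta$ gives $\E[\Delta(Q_n)]\leq Ck^{-1/a}=Cn^{-\kappa}$. By \eqref{exact} and Lemma \ref{psi} (i), (ii),
$$\left|\frac{P_n(K,\eps)}{z_nv^{n-d}}-\psi_K(v)\right|\leq C\,\E[\Delta(Q_n)]+C\,\E[\ln(1/U)]\leq Cn^{-\kappa}+\frac C{n-d}.$$
The other assertions are contained in Lemma \ref{Size} and Lemma \ref{psi} (iii).\qed

\paragraph{Proof of the corollaries}

The limit in Corollary \ref{Transition} follows from Theorem \ref{Main}, because $j(B_d)=1$. Suppose now that $w=v-j(K)>0$. If $U\geq1-w/2$ and $(1+\Delta(Q_n))^d\leq1+w/2$, then $\psi(Q_n,K,vU)=0$ by Lemma \ref{psi} (ii), (iii). Hence
$$v^n\leq P_n(K,\eps)\leq Cz_nv^{n-d}\left(e^{-cw^ak}+(1-w/2)^{n-d}\right),$$
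where the lower bound is the probability that the sample falls in a given convex subset of $K$ of volume $v|K|$. Dividing by $P_n(B_d,\eps)\sim z_nv^{n-d}\psi_{B_d}(v)$ and using $z_n\leq Ce^{Ck}$ completes the proof of Corollary \ref{Transition}.

Ball's theorem \cite{Ball} states that $j(K)\geq1-\eps_d$, with equality for simplices. If $\eps>\eps_d$, then $\psi_K(v)\geq c(\eps-\eps_d)^{d^2+d-1}$ for every $K$, and we use the uniformity in Theorem \ref{Main}. If $\eps\leq\eps_d$, then $\Lambda_n(K,\eps)\to0$ when $K$ is a simplex.\qed

\paragraph{Proof of Theorem \ref{Shape}}

Inequality \eqref{ShapeIneq} follows from \eqref{exact} and Theorem \ref{Round}, since $\psi\leq C$. Now let $|K|=1$, let $F:\K\to[0,1]$ be continuous, and set
$$\Psi(L)=|L|^{d-1}\int_GF(g(L))\one\{g(L)\subseteq K\}\,dg.$$
The function $\Psi$ is bounded and $G$-invariant. It is also continuous at $v^{1/d}D$, by dominated convergence. Indeed, for $L$ near this ball, only a fixed compact set of maps $g$ contributes. Moreover, the maps for which $g(v^{1/d}D)$ lies in $K$ and touches $\partial K$ form a null set, because $\psi_K$ is continuous. By Theorem \ref{Round}, $(vU)^{1/d}Q_n$ converges in probability to $v^{1/d}D$, modulo $G$. Thus \eqref{factor} gives
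$$\frac{\E_K\big[F(\hat K_n)\one\{V_n>\eps\}\big]}{z_nv^{n-d}}=\E\big[\Psi((vU)^{1/d}Q_n)\big]\longrightarrow\Psi(v^{1/d}D).$$
It remains to divide by the same relation for $F=1$, whose limit is $\psi_K(v)>0$.\qed

\section{Deviation inequality for the affine shape}

\begin{theorem}\label{Round}
The random polytope $Q_n$ of Lemma \ref{Factor} satisfies
$$\PP[\Delta(Q_n)>\eta]\leq C\exp\left(-c\,\eta^an^{\frac{d-1}{d+1}}\right),\quad\forall\eta>0.$$
\end{theorem}

By \eqref{lower}, it is enough to bound the measure of the set of $\x\in\W$ with $\Delta([\x])>\eta$. We need four lemmas. Call an index $i$ \emph{$\delta$-fragile} for $\x$ if $x_i$ is within distance $\delta$ of $\partial[\x_{-i}]$. Otherwise, $x_i$ is either well inside or well outside the hull of the other points.

\begin{lemma}\label{Fragile}
There is $C_0\geq1/r$, depending only on $d$, such that for $0<\delta\leq r/2$, the set of $\x\in\W$ with more than $C_0n\delta$ indices that are $\delta$-fragile has measure at most $Cz_ne^{-n\delta}$.
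\end{lemma}

\begin{proof}
Let $\x$ belong to this set and have distinct points, and let $m=\lceil C_0n\delta/(4d+6)\rceil$. We claim that there is a set $J$ of $m$ indices such that the hull $L$ of the points $x_i$, $i\notin J$, satisfies $x_i\in(\partial L)^\delta$ for all $i\in J$.

If at least half of the fragile points are not vertices of $[\x]$, any $m$ of those will do, and $L=[\x]$. Otherwise, consider the fragile vertices. By Carath\'eodory's theorem, each of them is within $\delta$ of the hull of at most $d+1$ other points, which we call its witnesses. Join two fragile vertices when one is a witness of the other. Every subgraph of this graph has average degree at most $2d+2$, so the graph can be properly colored with $2d+3$ colors. Choose $J$ in a largest color class. The points indexed by $J$ lie outside $L$ and their witnesses lie in $L$, which proves the claim.

Since $[\x]\subseteq L+\delta B_d$, we have $(r/2)B_d\subseteq L$. So the points not indexed by $J$ form an element of
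$$\W'=\{\x'\in(RB_d)^{n-m}:(r/2)B_d\subseteq[\x'],\ |[\x']|\leq1\}.$$
Adding $m$ points of $(r/2)B_d$ to an element of $\W'$ does not change its hull. Hence \eqref{upper} gives $|\W'|\,|(r/2)B_d|^m\leq Cz_n$. By \eqref{shell}, the measure to be bounded is at most
$$\binom nm(C\delta)^m|\W'|\leq Cz_n\left(\frac{C_2n\delta}m\right)^m,$$
where $C_2\geq1$ does not depend on $C_0$. It suffices to take $C_0\geq(4d+6)\,3C_2$.
\end{proof}

Given a unit vector $e$ and $\x\in\W$, write $x_i=y_i+t_ie$ with $y_i\in e^\perp$. Let $Y$ be the convex hull of the $y_i$, and write
$$[\x]=\{y+te:\ y\in Y,\ h(y)\leq t\leq f(y)\}.$$
The concave function $f$ is given by $f(y)=\max\sum_l\lambda_lt_l$, where the maximum is over convex weights $(\lambda_l)$ with $\sum_l\lambda_ly_l=y$. The \emph{sign} of the index $i$ is
$$\sigma_i(\x,e)=\one\{t_i=f(y_i)\}-\one\{t_i=h(y_i)\}.$$
Let $0<\tau\leq1/2$ and $y\in(1-\tau)Y$. Since $rB_d\subseteq[\x]\subseteq RB_d$, the set $Y$ contains the ball of $e^\perp$ with center $y$ and radius $r\tau$. By convexity,
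\begin{equation}\label{inside}
f(y)-h(y)\geq2r\tau\qquad\text{and}\qquad\|\xi\|\leq\frac{2R}{r\tau}
\end{equation}
for every supergradient $\xi$ of $f$ or of $-h$ at $y$.

The volume of $[\x]$ is a convex function of the heights $t_i$, a fact used in \cite{Groemer}. The next lemma shows that it is strictly convex, by a definite amount, between two configurations whose signs differ at many indices. Its last step is a volume product argument of the kind used for polytope approximation in \cite{AFM}.

\begin{lemma}\label{Gap}
Let $\x,\x'\in\W$ have the same projections $y_1,\ldots,y_n$ on $e^\perp$, and let $0<\tau\leq1/2$ and $0<\delta\leq r\tau$. Let $I$ be a set of indices, none of which is $\delta$-fragile for $\x$ or for $\x'$, such that
$$y_i\in(1-\tau)Y,\qquad\sigma_i(\x,e)=1,\qquad\sigma_i(\x',e)\neq1,\qquad\forall i\in I.$$
Then $\big|[(\x+\x')/2]\big|\leq1-c\,\tau^{d-1}\delta^d(\#I)^2$.
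\end{lemma}

\begin{proof}
Primes refer to $\x'$, and $f''$ is the upper function of $[(\x+\x')/2]$. Let $i\in I$. If $x_i'\in[\x'_{-i}]$, then $x_i'$ is at distance more than $\delta$ from $\partial[\x']$. Otherwise, $x'_i$ is a vertex of $[\x']$, so it is an endpoint of its chord in the direction $e$, and it must be the lower one. By \eqref{inside}, in both cases
\begin{equation}\label{deep}
f'(y_i)\geq t_i'+\delta.
\end{equation}
The point $x_i$ lies on $\partial[\x]$ and is not fragile, so it is at distance more than $\delta$ from $[\x_{-i}]$. Since $y_i$ is interior to $Y$, the projection of $[\x_{-i}]$ is still $Y$, and its upper function is less than $t_i-\delta$ at $y_i$. So there is an affine function $\ell_i$ on $e^\perp$ with $\ell_i(y_i)=t_i-\delta$ and $\ell_i(y_l)\geq t_l$ for $l\neq i$. For convex weights with $\sum_l\lambda_ly_l=y$, it follows that
\begin{equation}\label{weights}
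\sum_l\lambda_lt_l\leq\ell_i(y)+\delta\lambda_i.
\end{equation}
Set $\Omega_i=\{y\in Y:f(y)>\ell_i(y)\}$ and $w_i=\int_{\Omega_i}(f-\ell_i)$.

We first bound the loss of volume in terms of the $w_i$. Fix $y\in Y$. The value $f(y)$ is attained by weights of which at most $d+1$ are nonzero. So \eqref{weights} shows that $y$ belongs to at most $d+1$ of the sets $\Omega_i$. Next, take weights that attain $f''(y)$. By the concavity of $f'$ and \eqref{deep}, $\sum_l\lambda_lt'_l\leq f'(y)-\delta\lambda_i$ for each $i\in I$. Adding \eqref{weights}, we get $2f''(y)\leq\ell_i(y)+f'(y)$. Hence the nonnegative function $f+f'-2f''$ is at least $f-\ell_i$ for every $i\in I$, and its integral is at least $\sum_{i\in I}w_i/(d+1)$. The lower function of $[(\x+\x')/2]$ is at least $(h+h')/2$. Therefore
\begin{equation}\label{loss}
\big|[(\x+\x')/2]\big|\leq1-\frac1{2(d+1)}\sum_{i\in I}w_i.
\end{equation}

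We now show that the $w_i$ cannot all be small. The convex set $\Omega_i$ has $y_i$ in its interior, and $w_i\geq\delta|\Omega_i|/d$ by concavity. Let $N_i$ be the set of supergradients of $f$ at $y_i$. We claim that
$$N_i\supseteq\nabla\ell_i-\delta(\Omega_i-y_i)^\circ,$$
where the polar is taken in $e^\perp$. Let $\xi\in(\Omega_i-y_i)^\circ$, $l\neq i$ and $b=\ell_i(y_l)-t_l\geq0$. The segment from $x_i$ to $x_l$ shows that $y_i+s(y_l-y_i)\in\Omega_i$ for $0\leq s<\delta/(\delta+b)$. Hence $\delta\langle\xi,y_l-y_i\rangle\leq\delta+b$, that is,
$$t_l\leq t_i+\langle\nabla\ell_i-\delta\xi,y_l-y_i\rangle.$$
This proves the claim. The volume product of a convex body and its polar is bounded below by a constant depending only on the dimension. Thus $|N_i|\geq c\delta^{d-1}/|\Omega_i|\geq c\delta^d/w_i$.

The points $y_i$, $i\in I$, are distinct, so any two of the sets $N_i$ meet in a null set. By \eqref{inside}, $\sum_{i\in I}|N_i|\leq C\tau^{1-d}$. Hence $\sum_{i\in I}1/w_i\leq C\tau^{1-d}\delta^{-d}$, and the Cauchy--Schwarz inequality gives $\sum_{i\in I}w_i\geq c\tau^{d-1}\delta^d(\#I)^2$. We conclude by \eqref{loss}.
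\end{proof}

As a consequence, there are about as many upper as lower vertices above any given region.

\begin{lemma}\label{Balance}
Let $e$ be a unit vector, $T\subseteq e^\perp$ a Borel set and $0<\theta\leq\tau\leq1/2$. Set
$$\Sigma_{e,T}(\x)=\sum_{i:\,y_i\in T\cap(1-\tau)Y}\sigma_i(\x,e).$$
Then the set of $\x\in\W$ with $|\Sigma_{e,T}(\x)|>\theta k$ has measure at most $Cz_n\exp(-c\,\tau^{d-1}\theta^{d+2}k)$.
\end{lemma}

\begin{proof}
Let $\delta=\theta k/(4C_0n)$, so that $\delta\leq r\tau$. By Lemma \ref{Fragile}, we may discard the configurations with more than $\theta k/4$ indices that are $\delta$-fragile. Let $\mathcal B$ be the set of the remaining $\x\in\W$ with $\Sigma_{e,T}(\x)>\theta k$. The reflection in $e^\perp$ preserves $\W$ and fragility, and it changes the sign of $\Sigma_{e,T}$. So it suffices to bound $|\mathcal B|$.

Fix the projections $\mathbf y=(y_1,\ldots,y_n)$, and let $\mathcal B_{\mathbf y}\subseteq\R^n$ be the set of height vectors that give an element of $\mathcal B$. Let $\x$ have heights in $\mathcal B_{\mathbf y}$, and let $\x'$ have heights in $-\mathcal B_{\mathbf y}$. Then $\Sigma_{e,T}(\x)-\Sigma_{e,T}(\x')>2\theta k$. So among the indices with $y_i\in(1-\tau)Y$, either more than $\theta k$ have sign $1$ for $\x$ but not for $\x'$, or more than $\theta k$ have sign $-1$ for $\x'$ but not for $\x$. At least $\theta k/2$ of them are fragile for neither configuration. Apply Lemma \ref{Gap} to $(\x,\x',e)$ in the first case, and to $(\x',\x,-e)$ in the second. Since $k^{d+1}=n^{d-1}$, we get
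$$\big|[(\x+\x')/2]\big|\leq1-\omega,\qquad\omega=c\,\tau^{d-1}\theta^{d+2}\,\frac kn\in(0,1).$$

Thus $\frac12(\mathcal B_{\mathbf y}-\mathcal B_{\mathbf y})$ is contained in the section at $\mathbf y$ of $\{\x\in(RB_d)^n:|[\x]|\leq1-\omega\}$. By the Brunn--Minkowski inequality in $\R^n$, applied to compact subsets of $\mathcal B_{\mathbf y}$, this section has measure at least $|\mathcal B_{\mathbf y}|$. Integrating over $\mathbf y$ and using \eqref{upper}, we obtain $|\mathcal B|\leq Cz_n(1-\omega)^{n-d}\leq Cz_n\exp(-cn\omega)$.
\end{proof}

Lemma \ref{Balance} says that the distribution of the vertices is almost unchanged when the two endpoints of each chord parallel to $e$ are exchanged. Exact invariance in all directions is the mechanism behind Newton's theorem that an ellipsoidal shell exerts no attraction in its cavity. Arnold and Tabachnikov \cite{AT} showed that it characterizes ellipsoids among smooth strictly convex hypersurfaces. We need a stable version without smoothness, and polynomial test functions provide one. For a polynomial $H$ on $\R^d\times\R^d$, set
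$$\mathcal DH(x,z)=d\,H(x,z)+\langle\nabla_zH(x,z),z-x\rangle.$$
Let $\mathcal H$ be the finite set of polynomials $p(x)q(z)-q(x)p(z)$, where $p$ and $q$ are monomials of degree at most four.

\begin{lemma}\label{Moments}
Let $L$ be a convex body with $rB_d\subseteq L\subseteq RB_d$. Let $Z$ be uniform in $L$, and let $X$ be any random point of $L$ independent of $Z$. If $|\E[\mathcal DH(X,Z)]|\leq\tau$ for all $H\in\mathcal H$, then $\Delta(L)\leq C\tau^{1/(d+1)}$.
\end{lemma}

\begin{proof}
The operator $\mathcal D$ commutes with affine changes of coordinates of $\R^d$, and the covariance matrix of $Z$ has its eigenvalues in $[c,C]$. Replacing $\tau$ by $C\tau$, we may thus assume that $Z$ is centered with identity covariance. Then $cB_d\subseteq L\subseteq CB_d$.

For a homogeneous polynomial $q$ of degree $m$, put
$$\mathcal Lq(x)=(d+m)\E[q(Z)]-\langle\E[\nabla q(Z)],x\rangle.$$
By Euler's identity, the hypothesis reads
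\begin{equation}\label{sym}
\E[p(X)\mathcal Lq(X)]=\E[q(X)\mathcal Lp(X)]+O(\tau)
\end{equation}
for homogeneous $p$ and $q$ of degree at most four with bounded coefficients. In this proof, the subscript $l$ denotes a coordinate. We have $\mathcal L1=d$ and $\mathcal Lx_l=-x_l$. Taking $p=1$ and $q=x_l$ in \eqref{sym} gives $\E[X]=O(\tau)$. Taking $p=1$ and $q=\|x\|^2$ or $q=\|x\|^4$ then gives
$$\E\|X\|^2=d+2+O(\tau),\qquad\E\|X\|^4=\frac{d+4}d\,\E\|Z\|^4+O(\tau).$$
Now take $p=x_l$ and $q=x_l\|x\|^2$, for which $\mathcal Lq(x)=(d+3)\E[q(Z)]-(d+2)x_l$. Summing \eqref{sym} over $l$, we get $\E\|X\|^4=(d+2)\E\|X\|^2+O(\tau)$. Hence
$$\frac{d+4}d\,\E\|Z\|^4=(d+2)^2+O(\tau).$$

Let $\rho$ be the radial function of $L$. In polar coordinates, $\frac{d+m}d\E\|Z\|^m=\frac1{d|L|}\int_{S^{d-1}}\rho^{d+m}$. Using this for $m=0,2,4$, we find
$$\frac1{d|L|}\int_{S^{d-1}}\big(\rho^2-(d+2)\big)^2\rho^d=\frac{d+4}d\,\E\|Z\|^4-(d+2)^2=O(\tau).$$
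The function $\rho$ takes its values in $[c,C]$ and is $C$-Lipschitz. If $M=\max|\rho^2-(d+2)|$, the integrand is therefore at least $cM^2$ on a spherical cap of radius $cM$. So $M^{d+1}\leq C\tau$, while $\Delta(L)\leq\max\rho/\min\rho-1\leq CM$.
\end{proof}

\paragraph{Proof of Theorem \ref{Round}}

Let $0<\tau\leq1/2$ and $\theta=\tau^{2d-1}$, so that $\tau^{d-1}\theta^{d+2}=\tau^b$ with $b=2d^2+4d-3$. For each unit vector $e$, partition $e^\perp\cap RB_d$, measurably in $e$, into at most $C\tau^{2-2d}$ Borel cells of diameter at most $\tau^2$. Call $e$ \emph{bad} for $\x$ if $|\Sigma_{e,T}(\x)|>\theta k$ for some cell $T$. By Lemma \ref{Balance}, Fubini's theorem, Markov's inequality and Lemma \ref{Size}, there is a subset of $\W$ of measure at most
\begin{equation}\label{exceptional}
Cz_n\tau^{1-2d}\exp(-c\tau^bk)
\end{equation}
outside of which the following properties hold:
\begin{enumerate}[(i)]
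\item the bad directions have spherical measure at most $\tau$,
\item the polytope $L=[\x]$ has $N\geq\alpha k$ vertices,
\item the points $x_i$ are distinct, and those on $\partial L$ are vertices.
\end{enumerate}
Fix $\x\in\W$ with these properties. Let $X$ be a uniformly chosen vertex of $L$, let $Z$ be uniform in $L$ and independent of $X$, and let $H\in\mathcal H$. We show that $\E[\mathcal DH(X,Z)]=O(\tau)$.

For a vertex $x_i$, let $\rho_i(e)=\max\{t\geq0:x_i+te\in L\}$. The derivative of $t^dH(x_i,x_i+te)$ with respect to $t$ is $t^{d-1}\mathcal DH(x_i,x_i+te)$. In polar coordinates centered at $x_i$, this gives
$$\int_L\mathcal DH(x_i,z)\,dz=\int_{S^{d-1}}\rho_i(e)^dH\big(x_i,x_i+\rho_i(e)e\big)\,de.$$
With $Y$, $f$, $h$ and $y_i$ taken in the direction $e$, define
$$\Phi_e(y)=\big(f(y)-h(y)\big)^d\,H\big(y+f(y)e,\ y+h(y)e\big),\qquad y\in Y.$$
A vertex is an endpoint of every chord through it, and $H$ is antisymmetric. So the values of the last integrand at $e$ and $-e$ add up to $\sigma_i(\x,e)\Phi_e(y_i)$. By (iii), points that are not vertices have sign zero. Hence
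\begin{equation}\label{chords}
\E[\mathcal DH(X,Z)]=\frac1{2N|L|}\int_{S^{d-1}}\sum_{i=1}^n\sigma_i(\x,e)\Phi_e(y_i)\,de.
\end{equation}
Note that $|L|\geq c$ and $|\Phi_e|\leq C$. We split the right side of \eqref{chords} into three parts.

First, consider the terms with $y_i\notin(1-\tau)Y$. For these, the line $x_i+\R e$ misses $(1-\tau)L$. For a fixed vertex $x_i$, the integral of $\rho_i(e)^d/d$ over such directions is the volume of a subset of $L\setminus(1-\tau)L$, so it is at most $d\tau$. These terms contribute $O(\tau)$.

Second, the remaining terms with $e$ bad contribute $O(\tau)$, by (i).

Third, suppose that $e$ is not bad. By \eqref{inside}, $\Phi_e$ is $(C/\tau)$-Lipschitz on $(1-\tau)Y$, so it varies by at most $C\tau$ on each set $T\cap(1-\tau)Y$. Summing over the cells and using (ii),
$$\Bigg|\sum_{i:\,y_i\in(1-\tau)Y}\sigma_i(\x,e)\Phi_e(y_i)\Bigg|\leq C\tau N+C\tau^{2-2d}\theta k\leq C\tau N.$$
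These terms also contribute $O(\tau)$.

Lemma \ref{Moments} now gives $\Delta([\x])\leq C_3\tau^{1/(d+1)}$, where $C_3$ depends only on $d$ and may be taken at least $2d$. By \eqref{lower} and \eqref{exceptional},
$$\PP\big[\Delta(Q_n)>C_3\tau^{1/(d+1)}\big]\leq C\tau^{1-2d}\exp(-c\tau^bk).$$
This probability is also at most $C\exp(-c\tau^{b+1}k)$. Indeed, this is trivial if $\tau^{b+1}k\leq1$. Otherwise $\tau^bk\geq1/\tau$, and half of the exponent absorbs the factor $\tau^{1-2d}$. For $0<\eta\leq d$, take $\tau=(\eta/C_3)^{d+1}$ and note that $(b+1)(d+1)\leq a$. For $\eta>d$, the event $\Delta(Q_n)>\eta$ is empty.\qed

\end{document}
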